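\documentclass[letterpaper,10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\bTh}{\boldsymbol{\Theta}}

\title{\LARGE \bf Hypothesis Testing in the High Privacy Limit:\\
A Short Proof of the Optimal Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data intended for a binary hypothesis test may first have to pass through a randomizing \textit{privacy mechanism}. For small mutual information leakage, Liao, Sankar, Tan and Calmon approximated the design of this mechanism by a nonconvex quadratic program in a matrix variable, which they solved in closed form. Their proof reduces the matrix to a vector by linear programming, passes to a convex program, and then applies strong duality and the Karush--Kuhn--Tucker conditions. This paper gives a direct proof. The intermediate value theorem selects a mixture of the two source distributions. Expanding one square, weighted by this mixture, then shows that the proposed mechanisms are optimal and that there are no others.
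\end{abstract}

\section{INTRODUCTION}
Randomizing a dataset protects its respondents, but makes it harder to decide which of two distributions generated the data. Liao, Sankar, Tan and Calmon~\cite{LSTC16} studied this tradeoff, measuring utility by the error exponent of the test and leakage by mutual information. In the high privacy regime they replaced both by quadratic forms, following Euclidean information theory (E-IT)~\cite{BZ08}. Their main result~\cite[Theorem~2]{LSTC16} is an explicit optimal mechanism for the resulting program.

The proof in~\cite{LSTC16} has three stages. A linear program over the cosines of the angles between the rows of the matrix variable shows that the optimum has rank one. The remaining nonconvex vector problem is then exchanged for a convex one. Finally, Slater's condition gives strong duality, and the Karush--Kuhn--Tucker (KKT) system is solved case by case. The journal version~\cite{LSTC18} keeps this plan, and we know of no other proof.

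In this paper, we replace the three stages by a choice of one number $t\in[0,1]$ and one inequality,~\eqref{eq:square}. The inequality applies directly to the matrix problem and treats all cases together. The rank-one structure is its case of equality, so no preliminary reduction is needed. The only result used without proof is the intermediate value theorem.

{\bf Related work}: The ideas behind the argument are classical. Certifying optimality by a weighted sum of constraints underlies Everett's multiplier method~\cite{Everett63} and surrogate constraints~\cite{Glover75}, and Kahan~\cite{Kahan68} studied the corresponding family of ellipsoids around the intersection of two concentric ones. Applying the inverse of a weighted sum of two positive definite matrices to a difference of means is the form of the linear classifiers of Anderson and Bahadur~\cite{AB62}. The square we expand is the one in the usual proof of the Cauchy--Schwarz inequality. Our contribution is to use these ideas to shorten the proof; the problem and the formulas for its solution are those of~\cite{LSTC16}. Quadratic approximations have since been applied to other privacy problems, for example in~\cite{Gilani18,ZOS20,ZZSS26}.

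\section{NOTATION}
We keep the conventions of~\cite{LSTC16}. Vectors are rows, $\bA_i$ is row $i$ of the matrix $\bA$, and $\|\cdot\|$ is the Euclidean norm. Powers and quotients of vectors are taken entrywise, and $[\mathbf{a}]$ is the diagonal matrix with diagonal $\mathbf{a}$. We write $D$ for relative entropy and $I(\bp,\bW)$ for the mutual information across a channel $\bW$ with input distribution~$\bp$.

\section{SYSTEM MODEL}
Samples are drawn independently from one of two distributions $\bp_1\neq\bp_2$ on $M$ letters. As in~\cite{LSTC16}, all their entries $p_{ki}$ are positive. A \textit{privacy mechanism} is an $M\times N$ stochastic matrix $\bW$ applied to each sample. We allow any $N\geq2$, including the case $N=M$ presented in~\cite{LSTC16}. By the Chernoff--Stein lemma~\cite[Chap.~11]{CT06}, the best type-II error exponent under leakage budgets $\epsilon_1,\epsilon_2$ is
\begin{equation}\label{eq:exact}
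\begin{aligned}
\max_{\bW}\quad & D(\bp_1\bW\|\bp_2\bW)\\
\mathrm{s.t.}\quad & I(\bp_k,\bW)\leq\epsilon_k,\quad k=1,2.
\end{aligned}
\end{equation}

Fix a distribution $\bw_0$ on $N$ letters with positive entries, and let $\bW_0$ be the mechanism whose rows all equal $\bw_0$. Put $\bd=\bp_1-\bp_2$ and write
\begin{equation}\label{eq:param}
\bW=\bW_0+\bTh,\qquad \bTh=\bA[\sqrt{\bw_0}].
\end{equation}
This change of variables is invertible. In terms of $\bA$, the E-IT approximation of~\eqref{eq:exact} introduced in~\cite[Eqs.~(2), (3)]{LSTC16} is
\begin{equation}\label{eq:matrix}
\begin{aligned}
\max_{\bA\in\mathbb{R}^{M\times N}}\quad & \tfrac12\|\bd\bA\|^2\\
\mathrm{s.t.}\quad & \tfrac12\sum_{i}p_{ki}\|\bA_i\|^2\leq\epsilon_k,\quad k=1,2,\\
& \bA(\sqrt{\bw_0})^T=\mathbf{0}.
\end{aligned}
\end{equation}
We call the two inequalities the \emph{leakage constraints}. Taking a single column $\bA=\bal^T$ and omitting the last constraint gives the vector problem
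\begin{equation}\label{eq:vector}
\begin{aligned}
\max_{\bal\in\mathbb{R}^{M}}\quad & \tfrac12(\bd\bal^T)^2\\
\mathrm{s.t.}\quad & \tfrac12\sum_{i}p_{ki}\alpha_i^2\leq\epsilon_k,\quad k=1,2.
\end{aligned}
\end{equation}
If either budget is zero, only $\bA=\mathbf{0}$ is feasible, so we assume $\epsilon_1,\epsilon_2>0$. Like the theorems of~\cite{LSTC16}, the results below concern~\eqref{eq:matrix} itself and do not depend on how well it approximates~\eqref{eq:exact}.

\section{MAIN RESULTS}
We state Theorems 1 and 2 of~\cite{LSTC16} in a form that lists all optimal solutions. The first relates the matrix and vector problems, and the second gives the mechanism.

\begin{theorem}\label{thm:rankone}
Problem~\eqref{eq:vector} has exactly two optimal solutions, $\pm\bal^*$. The optimal solutions of~\eqref{eq:matrix} are exactly the matrices $(\bal^*)^T\bv$ with
\begin{equation}\label{eq:v}
\|\bv\|=1,\qquad \bv(\sqrt{\bw_0})^T=0.
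\end{equation}
\end{theorem}

\begin{theorem}\label{thm:main}
The optimal mechanisms for the E-IT approximation are exactly
\begin{equation}\label{eq:W}
\bW'=\bW_0+(\bal^*)^T\bv[\sqrt{\bw_0}]
\end{equation}
with $\bv$ as in~\eqref{eq:v}. Let $\lambda^*=\|\bd\|^2$ and $\bv^*=\bd/\|\bd\|$. Up to sign, $\bal^*$ is determined as follows.
\begin{enumerate}
\item The first constraint of~\eqref{eq:vector} is the only one active at $\bal^*$ if and only if
\begin{equation}\label{eq:cond1}
\frac{\bv^*[\bp_2/\bp_1^2](\bv^*)^T}{\bv^*[\bp_1^{-1}](\bv^*)^T}<\frac{\epsilon_2}{\epsilon_1}.
\end{equation}
In this case
\begin{equation}\label{eq:sol1}
\bal^*=\sqrt{\frac{2\epsilon_1}{\bv^*[\bp_1^{-1}](\bv^*)^T}}\;\bv^*[\bp_1^{-1}].
\end{equation}
\item The second constraint is the only one active if and only if
\begin{equation}\label{eq:cond2}
\frac{\bv^*[\bp_1/\bp_2^2](\bv^*)^T}{\bv^*[\bp_2^{-1}](\bv^*)^T}<\frac{\epsilon_1}{\epsilon_2}.
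\end{equation}
In this case
\begin{equation}\label{eq:sol2}
\bal^*=\sqrt{\frac{2\epsilon_2}{\bv^*[\bp_2^{-1}](\bv^*)^T}}\;\bv^*[\bp_2^{-1}].
\end{equation}
\item Otherwise both constraints are active, and
\begin{equation}\label{eq:sol3}
\bal^*=\frac{\lambda^*}{2}\bv^*\big(\eta_1^*[\bp_1]+\eta_2^*[\bp_2]\big)^{-1},
\end{equation}
where $(\eta_1^*,\eta_2^*)$ is the unique nonzero pair of nonnegative numbers such that, for $k=1,2$,
\begin{equation}\label{eq:eta}
\bv^*[\bp_k]\big(\eta_1^*[\bp_1]+\eta_2^*[\bp_2]\big)^{-2}(\bv^*)^T=\frac{8\epsilon_k}{(\lambda^*)^2}.
\end{equation}
Both numbers are positive, except that $\eta_2^*=0$ when the two sides of~\eqref{eq:cond1} are equal, and $\eta_1^*=0$ when the two sides of~\eqref{eq:cond2} are equal.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:boundary}
The statement in~\cite{LSTC16} has $\eta_1^*,\eta_2^*>0$ throughout the third case. The exception above is a necessary correction at two values of $\epsilon_2/\epsilon_1$. Section~\ref{sec:ill} gives an example.
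\end{remark}

\begin{remark}
The program~\eqref{eq:matrix} makes the rows of $\bW$ sum to one. Nonnegativity is not among its constraints, but it is automatic in the high privacy regime. Indeed, feasibility gives $\Theta_{ij}^2\leq2\epsilon_kw_{0j}/p_{ki}$. So if $0<\rho<1$ and $2\epsilon_k\leq\rho^2\min_{i,j}p_{ki}w_{0j}$ for some $k$, then $|\Theta_{ij}|\leq\rho w_{0j}$ for all $i,j$, as the perturbation model of~\cite{LSTC16} requires.
\end{remark}

\section{PROOFS OF THE MAIN RESULTS}
We first construct a feasible vector $\bal$ from a mixture of the two sources. We then prove that it is optimal and read off the formulas.

\subsection{Choice of the Mixture}
For $t\in[0,1]$ and $k=1,2$, let
\[
\bq=(1-t)\bp_1+t\bp_2,\qquad
S_k(t)=\sum_i p_{ki}\frac{d_i^2}{q_i^2}>0.
\]
The ratio $r(t)=S_2(t)/S_1(t)$ is continuous. Fix $t$ by any of the following rules that applies.
\begin{enumerate}
\item[(a)] If $r(0)<\epsilon_2/\epsilon_1$, take $t=0$.
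\item[(b)] If $r(1)>\epsilon_2/\epsilon_1$, take $t=1$.
\item[(c)] If neither holds, take any $t$ with $r(t)=\epsilon_2/\epsilon_1$. One exists by the intermediate value theorem.
\end{enumerate}
Define
\begin{equation}\label{eq:alpha}
\alpha_i=c\,\frac{d_i}{q_i},\qquad c=\min_{k=1,2}\sqrt{\frac{2\epsilon_k}{S_k(t)}}.
\end{equation}
Since $\sum_ip_{ki}\alpha_i^2=c^2S_k(t)$, this vector is feasible for~\eqref{eq:vector}, and constraint $k$ is active exactly when $k$ attains the minimum. Thus only the first is active under (a), only the second under (b), and both under (c). In each case, every source with positive weight in $\bq$ has an active constraint. Hence
\begin{equation}\label{eq:tight}
2\big((1-t)\epsilon_1+t\epsilon_2\big)=\sum_iq_i\alpha_i^2=c\,\bd\bal^T.
\end{equation}
In particular, $\bd\bal^T>0$.

\subsection{Proof of Theorem~\ref{thm:rankone}}
\begin{proof}
Let $\bA$ have any number of columns and satisfy the leakage constraints. Averaging them with weights $1-t$ and $t$ gives $\sum_iq_i\|\bA_i\|^2\leq c\,\bd\bal^T$, by~\eqref{eq:tight}. Choose a unit vector $\bv$ with $\bd\bA=\|\bd\bA\|\bv$. Since $q_i\alpha_i=cd_i$,
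\begin{equation}\label{eq:square}
\begin{aligned}
0&\leq\sum_iq_i\|\bA_i-\alpha_i\bv\|^2\\
&=\sum_iq_i\|\bA_i\|^2-2c\|\bd\bA\|+c\,\bd\bal^T\\
&\leq2c\big(\bd\bal^T-\|\bd\bA\|\big).
\end{aligned}
\end{equation}
Therefore $\|\bd\bA\|\leq\bd\bal^T$, and equality forces $\bA=\bal^T\bv$. Conversely, for every unit vector $\bv$, the matrix $\bal^T\bv$ satisfies the leakage constraints and attains the bound.

With one column we have $\bv=\pm1$, so the optimal solutions of~\eqref{eq:vector} are $\pm\bal$. With $N$ columns, $\bal^T\bv$ meets the last constraint of~\eqref{eq:matrix} exactly when $\bv$ is orthogonal to $\sqrt{\bw_0}$. Such unit vectors exist because $N\geq2$. This proves the theorem with $\bal^*=\bal$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Theorem~\ref{thm:rankone} and~\eqref{eq:param} give~\eqref{eq:W}. Every permitted choice of $t$ yields the same $\bal$, namely the optimal solution of~\eqref{eq:vector} with $\bd\bal^T>0$. As the three rules give different sets of active constraints, exactly one rule applies, and the active set identifies it.

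After cancelling $\|\bd\|$, conditions~\eqref{eq:cond1} and~\eqref{eq:cond2} are those of rules (a) and (b), while~\eqref{eq:sol1} and~\eqref{eq:sol2} are~\eqref{eq:alpha} at $t=0$ and $t=1$.

Under rule (c), parametrize the nonzero nonnegative pairs by
\[
(\eta_1^*,\eta_2^*)=\frac{\|\bd\|}{2c}\,(1-t,\;t),\qquad t\in[0,1],\ c>0.
\]
Then~\eqref{eq:sol3} reads $\alpha_i^*=cd_i/q_i$, and~\eqref{eq:eta} reads $c^2S_k(t)=2\epsilon_k$ for $k=1,2$. The solutions $(t,c)$ of this system are precisely the choices permitted by (c) and~\eqref{eq:alpha}. There is only one, since $\bal$ determines $t$ through
\[
(\bp_1-t\bd)\bal^T=\bq\bal^T=c\sum_id_i=0.
\]
Finally, $\eta_2^*=0$ exactly when this $t$ is $0$, that is, when $r(0)=\epsilon_2/\epsilon_1$. Likewise $\eta_1^*=0$ exactly when $r(1)=\epsilon_2/\epsilon_1$.
\end{proof}

\begin{remark}
By~\eqref{eq:alpha} and~\eqref{eq:tight}, the optimal value of~\eqref{eq:matrix} is
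\begin{equation}\label{eq:value}
\big((1-t)\epsilon_1+t\epsilon_2\big)\sum_i\frac{d_i^2}{q_i}.
\end{equation}
It depends on neither $\bw_0$ nor $N$, so two output letters suffice, as also noted in~\cite{LSTC18}.
\end{remark}

\section{ILLUSTRATION OF RESULTS}\label{sec:ill}
Let $M=2$ and $\epsilon_1=\epsilon_2=\epsilon$. Then
$S_1(t)-S_2(t)=d_1^3(q_1^{-2}-q_2^{-2})$
has the sign of $2d_1(\frac12-q_1)$, which is the derivative of $(q_1-\frac12)^2$ in $t$. Rules (a)--(c) therefore select the mixture closest to the uniform distribution. For the four pairs of sources examined in~\cite[Sec.~VI]{LSTC16}, they give the following, with the value computed from~\eqref{eq:value}.
\begin{center}
\begin{tabular}{ccccc}
\hline
$\bp_1$ & $\bp_2$ & case & $t$ & value\\
\hline
$(0.95,0.05)$ & $(0.55,0.45)$ & 2 & $1$ & $64\epsilon/99$\\
$(0.05,0.95)$ & $(0.95,0.05)$ & 3 & $1/2$ & $81\epsilon/25$\\
$(0.45,0.55)$ & $(0.50,0.50)$ & 3 & $1$ & $\epsilon/100$\\
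$(0.05,0.95)$ & $(0.10,0.90)$ & 2 & $1$ & $\epsilon/36$\\
\hline
\end{tabular}
\end{center}
In the third row, $\bal^*=\sqrt{2\epsilon}\,(-1,1)$ and both constraints are active. Formula~\eqref{eq:sol3} can produce this vector only if the two entries of $\eta_1^*\bp_1+\eta_2^*\bp_2$ are equal, which forces $\eta_1^*=0$. This is the exception of Remark~\ref{rem:boundary}.

\section{Discussion and Concluding Remarks}
We have obtained the optimal mechanism of~\cite{LSTC16} by merging the two leakage constraints into one constraint for a mixture $\bq$ and expanding a square. The proof also explains the form of the answer. Since $d_i/q_i=-\partial_t\log q_i$, the vector $\bal^*$ is a multiple of the score function of the family $(1-t)\bp_1+t\bp_2$. The optimal value~\eqref{eq:value} is the mixed budget times the Fisher information of this family. The inverse dependence on the likelihood of a symbol, emphasized in~\cite{LSTC16}, is the factor $1/q_i$ in the score.

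\end{document}
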